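\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\umin}{u_{\min}}

\title{Are Pairwise Tests Enough? A Short Proof of a Corrected Guarantee
for Multi-agent Coverage Control on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwase, Beynier, Bredeche, Maudet and Marden (AAMAS 2024) state that their
distributed coverage algorithm on graphs terminates in a neighborhood optimum
and has approximation ratio 2. We show that both halves of this statement are
false as published: the stopping condition can be unsatisfiable with two
agents, and the ratio is unbounded with three. We then give a short proof of
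both conclusions, on every finite connected graph, for a corrected algorithm.
The correction drops one stopping test for the pairs that contain the
worst-off agent, fixes the scheduling, and adds one step that needs extra
messages along the communication tree. Convergence holds with or without the
added step. On paths, so does the ratio 2.
\end{abstract}

\section{Introduction}

In coverage control, a team of identical agents has to spread over an
environment so that the valuable locations are close to some agent. The
problem arises in sensor networks and multi-robot deployment~\cite{cortes}.
When each agent perceives only her own region, one has to ask whether a
sequence of local moves stops, and how good the final allocation is.

Existing answers differ in how far information travels. Using pairwise
exchanges only, Durham \textit{et al.}~\cite{durham} obtain convergence to
partitions that no adjacent pair can improve, without an approximation ratio.
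Sadeghi \textit{et al.}~\cite{sadeghi} forward messages further in order to
simulate a swap-based local search. They obtain a constant factor for a
minimization version with sub-additive costs. For the maximization version,
Marden~\cite{marden} obtains the ratio 2 on a line by making the minimum
utility known to all agents. Iwase \textit{et al.}~\cite{iwase} carry this
approach over to graphs. Their main result \cite[Theorem~2]{iwase} asserts
termination in a neighborhood optimum and the ratio 2 on any connected graph.
We know of no other proof of this result and of no earlier correction.

Our aim is a simpler proof. This aim cannot be met for the statement as
published, because \emph{both of its assertions are false}
(Theorem~\ref{thm:false}). We prove instead that both hold, for the same
graphs and objective functions, after three changes to the algorithm
(Theorem~\ref{thm:main}):
\begin{enumerate}
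\item A pair that contains the worst-off agent is exempt from the stopping
test that asks whether it should make room for her. This slightly weakens the
notion of neighborhood optimum.
\item The scheduling is fixed. The communication tree is breadth-first, ties
are broken by distance, and a pair moves only when a stopping test fails.
\item Before stopping, the agents measure the gain of each location over the
whole environment, and act on it if it is large (Step~c). This uses the same
communication tree as~\cite{iwase}, but more messages.
\end{enumerate}
Convergence does not need the third change. On paths, the ratio does not need
it either (Theorem~\ref{thm:path}).

The argument in~\cite{iwase} has six lemmas and follows the algorithm through
four classes of states. Here a single two-sided estimate covers every
pairwise move, and the ratio follows from a pointwise inequality. Several
ingredients are borrowed. The pairwise steps, the potential function and the
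idea of passing a vacancy towards the worst-off agent come from~\cite{iwase},
which builds on~\cite{marden}. Step~c adapts the move of~\cite{sadeghi}, in
which a gain is summed over several regions and a chain of agents shifts. The
ratio is derived by the classical local search argument, which goes back to
Nemhauser, Wolsey and Fisher~\cite{nwf} and is also the plan of~\cite{iwase}.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:algo} presents
the corrected algorithm and its guarantee, and Section~\ref{sec:counter}
refutes the published statement. The full proof of Theorem~\ref{thm:main} is
in Appendices~\ref{app:conv} and~\ref{app:ratio}. No proof relies on an
outside result.

\section{Model}
\label{sec:model}

\subsection{Coverage Problems}

We use the model of~\cite{iwase}. The environment is a connected graph on a
set $C$ of $m$ locations, with shortest-path distance $|a-b|$. Each location
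$c$ has a weight $v_c\ge0$, and $g:\mathbb{R}_+\to\mathbb{R}_+$ is
non-increasing. The agents are $\cN=\{1,\dots,n\}$, with $2\le n\le m$. An
\emph{allocation} $x=(x_1,\dots,x_n)$ places them at distinct locations. For
a list $z$ of locations and a set $D\subseteq C$, put
\[
G(z;D)=\sum_{c\in D}v_c\max_{p\in z}g(|p-c|),\qquad G(z)=G(z;C).
\]
We write $x^*$ for an allocation that maximizes $G$.

\begin{example}
\label{ex:one}
Let $g(d)=1$ for $d\le2$ and $g(d)=0$ otherwise, and let $K\ge2$. Take a
\emph{hub} $o$ and $K$ two-edge paths $o-b_t-c_t$, for $1\le t\le K$. Add
three \emph{homes} $a_1,a_2,a_3$. Join $a_1$ to $o$, join $a_2$ to every
$b_t$, and join $a_3$ to every $c_t$, each time by a new \emph{corridor},
which is a path with five edges. The homes and the \emph{targets} $c_t$ have
weight 1, and all other locations have weight 0.

The allocation $x=(a_1,a_2,a_3)$ has value 3, whereas $G(o,a_2,a_3)=K+2$. A
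home is at distance at least 5 from every other location of weight 1, and
only $o$ is within distance 2 of two different targets. Hence an agent
anywhere other than at $o$ covers weight at most 1.
\end{example}

\subsection{Voronoi-Based Control}

A \emph{solution} $(x,\cP)$ is an allocation together with a partition of $C$
into regions $\cP_1,\dots,\cP_n$ such that $x_k\in\cP_k$. Regions need not be
connected. For $S\subseteq\cN$, let $x_S$ be the locations of the agents in
$S$ and $\cP_S$ the union of their regions. We abbreviate $\cP_{\{i,j\}}$ to
$\cP_{ij}$. The \emph{utility} of agent $k$ is $u_k=G(x_k;\cP_k)$. With
$U=\sum_k u_k$ and $\umin=\min_k u_k$, we have
\begin{equation}
\label{eq:basic}
n\,\umin\le U\le G(x).
\end{equation}
The \emph{Voronoi partition} gives each location to a nearest agent, with
ties broken by index. For this partition $U=G(x)$.

Two agents are \emph{neighbors} if an edge joins their regions. The resulting
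\emph{neighborhood graph} is connected, because the environment is. Agents
talk to their neighbors and spread information along a \emph{communication
tree}. This is a spanning tree of the neighborhood graph, rooted at an agent
$r$ with $u_r=\umin$ (the agent $i_{\min}$ of~\cite{iwase}).

\begin{example}[Ex.~\ref{ex:one}, cont.]
The corridors that start at $a_k$, ends included, lie within distance 5 of
$a_k$, and every other location is further from $a_k$. They therefore form
the Voronoi region $\cP_k$. No edge joins $\cP_1$ to $\cP_3$, so the
neighborhood graph, and every communication tree, is the path $1-2-3$. All
three utilities equal 1.
\end{example}

\section{A Neighborhood Optimal Algorithm}
\label{sec:algo}

\subsection{Key Notions}

Write $[t]_+=\max\{t,0\}$. An extra agent at $y\in C$ would bring the
following gains to region $\cP_k$ and to the whole environment:
\begin{align}
\gamma_k(y)&=G(y,x_k;\cP_k)-u_k
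 =\sum_{c\in\cP_k}v_c\bigl[g(|y-c|)-g(|x_k-c|)\bigr]_+,\label{eq:gamma}\\
\Gamma(y)&=G(y,x)-G(x)
 =\sum_{c\in C}v_c\bigl[g(|y-c|)-\max_k g(|x_k-c|)\bigr]_+.\label{eq:Gamma}
\end{align}
Comparing term by term gives $\Gamma(y)\le\sum_k\gamma_k(y)$. We also put
\[
V_k=\max_{y\in\cP_k}\gamma_k(y),\qquad V=\max_k V_k,\qquad
M_\ell(D)=\max_{z\in D^\ell}G(z;D).
\]
A solution is \emph{neighborhood optimal}, with respect to its communication
tree, if
\begin{itemize}
\item[(N1)] $V\le\umin$;
\item[(N2)] $u_i+u_j=M_2(\cP_{ij})$ for every tree edge $\{i,j\}$;
\item[(N3)] $M_3(\cP_{ij})-M_2(\cP_{ij})\le\umin$ for every tree edge
$\{i,j\}$ that does not contain $r$.
\end{itemize}
The terminal set $Z_4$ of~\cite{iwase} is defined by the same conditions,
except that the inequality in (N3) is also imposed on the edges that contain
$r$. Our main result concerns Algorithm~\ref{alg:main} below.

\begin{theorem}[Convergence and ratio of the corrected algorithm]
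\label{thm:main}
For every instance of the model in Section~\ref{sec:model} and every initial
allocation, Algorithm~\ref{alg:main} terminates in a solution $(x,\cP)$ that
satisfies \textup{(N1)--(N3)} and $G(x^*)\le2G(x)$. If Step~c and its test
are removed, it still terminates in a solution that satisfies
\textup{(N1)--(N3)}.
\end{theorem}

\begin{example}[Ex.~\ref{ex:one}, cont.]
\label{ex:three}
The region $\cP_{12}$ has total weight 2, so
$M_2(\cP_{12})=M_3(\cP_{12})=2$ and $V_1=V_2=0$. The region $\cP_{23}$ does
not contain $o$, so $M_2(\cP_{23})=2$, $M_3(\cP_{23})=3$ and $V_3=1$. All
utilities equal 1, so the solution is neighborhood optimal and even lies in
$Z_4$, whichever agent is the root. Yet $\Gamma(o)=K$. No pair of neighbors
notices this gain, because no such pair owns both the hub and the targets.
\end{example}

\subsection{High Level Description of the Algorithm}

A pair of neighbors either takes the best two positions in its joint region
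(Step~a), or prepares a vacancy for a third agent on the side facing the root
(Step~b). These are the steps of~\cite{iwase}. Once the solution is
neighborhood optimal, the agents look for a gain of the kind missed in
Example~\ref{ex:three} (Step~c).

\begin{algorithm}[ht]
\caption{Corrected neighborhood optimum algorithm}
\label{alg:main}
\begin{algorithmic}[1]
\State $\cP\gets$ the Voronoi partition of the initial allocation $x$
\Loop
  \State choose $r$ and $q$ with $u_r=\umin$ and $V_q=V$, as close as
         possible in the neighborhood graph \label{line:choose}
  \State build a breadth-first communication tree rooted at $r$
  \If{(N1)--(N3) hold}
    \If{$\Gamma(y)>\umin$ for some $y\in C$} perform Step c with this $y$
    \Else{} \Return $(x,\cP)$
    \EndIf
  \Else
    \If{(N1) fails} $i\gets q$ and $j\gets$ the parent of $q$
        (any child if $q=r$)
    \Else{} choose a tree edge $\{i,j\}$ that violates (N2) or (N3), with
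        $j$ the parent of $i$
    \EndIf
    \If{$r\in\{i,j\}$ or $M_3(\cP_{ij})-M_2(\cP_{ij})\le\umin$}
        perform Step a \label{line:ab}
    \Else{} perform Step b
    \EndIf
  \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{itemize}
\item \textbf{Step a:} Agents $i$ and $j$ move to two distinct locations that
attain $M_2(\cP_{ij})$, and split $\cP_{ij}$ into their Voronoi cells. Such
locations exist because $|\cP_{ij}|\ge2$ and adding a location never
lowers~$G$.

\item \textbf{Step b:} Take three locations that attain $M_3(\cP_{ij})$. They
are distinct, as $M_3(\cP_{ij})>M_2(\cP_{ij})$. Split $\cP_{ij}$ into their
three Voronoi cells. Since $j\ne r$, agent $j$ has a parent $p$, and some
cell is adjacent to $\cP_p$ because $\cP_j$ is. Leave such a cell vacant.
Agents $i$ and $j$ take the other two locations with their cells. One of
them, called $i_+$, adds the vacant cell to her region; we choose one whose
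cell is adjacent to it, if there is one.

\item \textbf{Step c:} The location $y$ is free, as $\Gamma(y)>0$. The agent
whose region contains $y$ moves there. Along the tree path from her to $r$,
each following agent takes the old location of the preceding one. The set of
occupied locations thus gains $y$ and loses $x_r$. Then $\cP$ is reset to the
Voronoi partition.
\end{itemize}
All choices left open are arbitrary, and each step produces a solution.

Appendix~\ref{app:conv} shows that no iteration lowers the potential
\begin{equation}
\label{eq:phi}
\phi=U+[V-\umin]_+ ,
\end{equation}
and that while $\phi$ stalls, $q$ approaches $r$ until (N1) holds.
Appendix~\ref{app:ratio} derives the ratio from the final test on $\Gamma$.

\subsection{Special Case}

On a path, the whole gain of a location falls inside the joint region of one
pair. This explains why pairwise tests suffice in the one-dimensional setting
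of~\cite{marden}.

\begin{theorem}
\label{thm:path}
If the environment is a path, Algorithm~\ref{alg:main} never performs Step~c.
It therefore has approximation ratio 2 on paths even when Step~c and its test
are removed.
\end{theorem}

\begin{proof}
Voronoi cells within an interval are intervals, and Step~b merges two
adjacent cells. So all regions remain intervals, and the tree edges are the
pairs of consecutive agents. Assume (N1)--(N3) and let $y\in C$. Choose
consecutive agents $i,j$ with $y$ between $x_i$ and $x_j$. If $y$ lies beyond
all agents, choose the two nearest to it. Then $y\in\cP_{ij}$, and the path
from $y$ to any $c\notin\cP_{ij}$ meets $x_i$ or $x_j$. Such a $c$
contributes nothing to~\eqref{eq:Gamma}, so
$\Gamma(y)\le\gamma_i(y)+\gamma_j(y)$. This is at most $\umin$,
by~\eqref{eq:W2} and the equality case of~\eqref{eq:W1} in
Appendix~\ref{app:conv}.
\end{proof}

\subsection{Communication Requirements}

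Steps~a and~b involve two neighbors and the shared value $\umin$, as
in~\cite{iwase}. For Line~\ref{line:choose}, a flood started from all
worst-off agents tells each agent which of them is nearest, and how far.

The test on $\Gamma$ is an additional cost. The agents first compute the
Voronoi partition of $x$, as at initialization. A candidate $y$ is announced
along the tree. Each agent adds up the terms of~\eqref{eq:Gamma} in her
Voronoi region, for which she needs its weights and its distances from $y$
and from her own location. The partial sums are then collected along the
tree. Apart from the Voronoi computation, testing all candidates takes at
most $2m(n-1)$ messages, each carrying one location or one number. The test
is run only at neighborhood optimal solutions.

\section{Counterexamples}
\label{sec:counter}

The algorithm of~\cite{iwase} starts from the Voronoi partition of the
initial allocation and loops until the solution lies in $Z_4$. We use nothing
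else about it, so the following results do not depend on how it breaks ties
or builds trees.

\begin{theorem}
\label{thm:false}
Both assertions of \textup{\cite[Theorem~2]{iwase}} fail.
\begin{enumerate}
\item[(i)] There is a two-agent instance on a tree with nine vertices for
which $Z_4$ is empty. On it, the algorithm of~\cite{iwase} never terminates.
\item[(ii)] For every $K\ge2$ there are a three-agent instance and an initial
allocation for which that algorithm returns $x$ with
$G(x^*)/G(x)\ge(K+2)/3$. The same holds for Algorithm~\ref{alg:main} without
Step~c.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $g(d)=1$ for $d\le1$ and $g(d)=0$ otherwise. Attach four legs, each a
path of two vertices, to a center of weight 0. On three \emph{heavy} legs,
both vertices have weight 3. On the \emph{light} leg, the inner vertex has
weight 0 and the outer one has weight 4. An agent covers weight 9 at the
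center, 6 on a heavy leg and 4 on the light leg.

Two agents cover 13 if one is at the center and the other is on the light
leg. In all other cases they cover at most 12. Three agents on the three
heavy legs cover 18. With two agents $\cP_{12}=C$, so (N2) forces one agent
onto the light leg. Then
\[
\umin\le4<18-13\le M_3(\cP_{12})-M_2(\cP_{12}),
\]
and the solution is not in $Z_4$.

(ii) By Example~\ref{ex:three}, the allocation $(a_1,a_2,a_3)$ of
Example~\ref{ex:one} is returned unchanged. Its value is 3, and
$G(x^*)\ge K+2$.
\end{proof}

These instances locate two gaps in the appendix of~\cite{iwase}. Its Lemma~2
needs progress whenever an edge violates the inequality in (N3). However, an
edge that contains $r$ only performs Step~a, which gains nothing once (N2)
holds. Its Lemma~4 bounds the gain of an extra agent within each $\cP_{ij}$,
and this bound is then applied to the gain over all of $C$.

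The ratio also fails for the function $g$ used in the running example
of~\cite{iwase}.

\begin{example}
Let $g(d)=1/(1+d)$. Take homes $a_1,\dots,a_n$ of weight 2 and hubs
$o_1,\dots,o_n$. For all $k,t\le n$, add a target $c_{kt}$ of weight 1,
adjacent to $o_t$ and joined to $a_k$ by a new path with $L$ edges. All other
weights are 0. Start the agents at the homes, so that $c_{kt}\in\cP_k$. Fix
$n$ and let $L\to\infty$.

Regard each home as a group, and the targets of each hub as a group.
Different groups are at distance at least $L$, so an agent earns more than
$o(1)$ from at most one of them. Each $\cP_{ij}$ contains exactly two targets
of each hub, and these are at distance 2. Hence, for $y\in\cP_{ij}$, the
value $G(y;\cP_{ij})$ is $2+o(1)$ if $y\in\{a_i,a_j\}$, and at most
$1+\frac13+o(1)$ otherwise. For large $L$, the best pair in $\cP_{ij}$ is
therefore $\{a_i,a_j\}$, which gives (N2). Moreover, $V$ and
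$M_3(\cP_{ij})-M_2(\cP_{ij})$ are at most $\frac43+o(1)$, while $\umin\ge2$.
So the initial solution lies in $Z_4$. Its value is $2n+o(1)$, and agents at
the hubs obtain at least $n^2/2$. The ratio is at least $n/4-o(1)$, which
exceeds 2 for $n\ge9$ and large $L$.
\end{example}

\section{Conclusion}

With a corrected stopping rule and a fixed scheduling, the pairwise steps
of~\cite{iwase} converge on every finite connected graph. They give the
ratio~2 on paths, but no bounded ratio in general. One more test, summed
along the communication tree, restores the ratio 2 on all graphs. We do not
know whether some other algorithm reaches this ratio while sharing only the
global information allowed in~\cite{iwase}, namely $\umin$, the location
$x_r$ and the identity of $q$.

\appendix

\section{Proof of Theorem~\ref{thm:main} (Convergence)}
\label{app:conv}

The first lemma says that the root can serve as the extra agent, at a cost of
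at most $\umin$.

\begin{lemma}
\label{lem:root}
Let $S\subseteq\cN$, $y\in C$ and $\sigma=\sum_{k\in S}(u_k+\gamma_k(y))$.
Then $G(y,x_S;\cP_S)\ge\sigma$. If $r\in S$, then also
$G(y,x_{S\setminus\{r\}};\cP_S)\ge\sigma-\umin$.
\end{lemma}

\begin{proof}
Sum $G(y,x_k;\cP_k)=u_k+\gamma_k(y)$ over $k\in S$. For the second claim,
replace the term $k=r$ by $G(y;\cP_r)\ge\gamma_r(y)$, which is clear
from~\eqref{eq:gamma}.
\end{proof}

For a tree edge $\{i,j\}$, define
\[
W_{ij}=
\begin{cases}
M_2(\cP_{ij}) & \text{if } r\in\{i,j\},\\
\max\{M_2(\cP_{ij}),\,M_3(\cP_{ij})-\umin\} & \text{otherwise.}
\end{cases}
\]
By Line~\ref{line:ab}, $W_{ij}$ equals $M_2(\cP_{ij})$ when the pair performs
Step~a, and $M_3(\cP_{ij})-\umin$ when it performs Step~b. Since
$W_{ij}\ge M_2(\cP_{ij})\ge u_i+u_j$, we have
\begin{equation}
\label{eq:W1}
W_{ij}\ge u_i+u_j,\quad
\text{with equality iff the edge violates neither (N2) nor (N3).}
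\end{equation}
Lemma~\ref{lem:root} with $S=\{i,j\}$ gives, whether or not $r\in S$,
\begin{equation}
\label{eq:W2}
W_{ij}\ge u_i+u_j+\gamma_i(y)+\gamma_j(y)-\umin
\quad\text{for all } y\in\cP_{ij}.
\end{equation}

Let $h$ be the distance between $r$ and $q$ in Line~\ref{line:choose}. Primes
denote values after an iteration.

\begin{lemma}
\label{lem:progress}
Every iteration that performs a step has $\phi'\ge\phi$. If $\phi'=\phi$,
then \textup{(N1)} failed before the iteration, and afterwards
\textup{(N1)} holds or $h'<h$.
\end{lemma}

\begin{proof}
Step~c starts with $\phi=U$ and ends with a Voronoi partition. So
Lemma~\ref{lem:root} with $S=\cN$ gives
\[
\phi'\ge U'=G(y,x_{\cN\setminus\{r\}})\ge U+\Gamma(y)-\umin>\phi .
\]

Steps~a and~b do not change $R=\sum_{k\ne i,j}u_k$. We claim that
\begin{equation}
\label{eq:sandwich}
\phi\le R+W_{ij}\le\phi'.
\end{equation}
If (N1) holds, then $\phi=R+u_i+u_j$, and the left inequality is strict
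by~\eqref{eq:W1} and the choice of the edge. If (N1) fails, then $i=q$, and
the left inequality follows from~\eqref{eq:W2} at a location $y\in\cP_i$ with
$\gamma_i(y)=V$.

For the right inequality, Step~a gives $\phi'\ge U'=R+W_{ij}$. After Step~b,
an extra agent at the vacant location in $\cP'_{i_+}$ would restore the
optimal triple, so $u'_i+u'_j+V'_{i_+}\ge M_3(\cP_{ij})$. The old root $r$ is
untouched, so $u'_r=\umin$. Hence
\begin{equation}
\label{eq:chain}
\phi'\ge U'+V'-\umin'\ge U'+V'_{i_+}-u'_r
\ge R+M_3(\cP_{ij})-\umin=R+W_{ij}.
\end{equation}
This proves~\eqref{eq:sandwich}.

Now suppose that $\phi'=\phi$. The left inequality is then not strict, so
(N1) failed and $i=q$. After Step~a we have $\phi'=U'$, which means that (N1)
holds. After Step~b, equality throughout~\eqref{eq:chain} gives
$V'_{i_+}=V'$ and $u'_r=\umin'$. Thus $(r,i_+)$ is a candidate pair in
Line~\ref{line:choose}. The tree is breadth-first, so the grandparent $p$ of
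$q$ has depth $h-2$. The regions on the tree path from $p$ to $r$ are
unchanged, and $\cP'_{i_+}$ is adjacent to $\cP_p$. Therefore $h'\le h-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} (convergence)]
There are finitely many solutions, so along an infinite run $\phi$ would
eventually be constant. By Lemma~\ref{lem:progress}, (N1) would fail at every
iteration from then on, and the non-negative integer $h$ would decrease
forever. This is impossible. So the algorithm returns, which it does only
when (N1)--(N3) hold. The same argument applies without Step~c.
\end{proof}

\section{Proof of Theorem~\ref{thm:main} (Approximation Ratio)}
\label{app:ratio}

\begin{proof}[Proof of Theorem~\ref{thm:main} (ratio)]
The returned solution has $\Gamma(y)\le\umin$ for all $y\in C$. Put
$s_c=\max_k g(|x_k-c|)$. For every location $c$,
\[
\max_k g(|x^*_k-c|)\le s_c+\sum_{k}\bigl[g(|x^*_k-c|)-s_c\bigr]_+ .
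\]
Multiply by $v_c$ and sum over $c$. By~\eqref{eq:Gamma}
and~\eqref{eq:basic},
\[
G(x^*)\le G(x)+\sum_k\Gamma(x^*_k)\le G(x)+n\,\umin\le 2G(x).\qedhere
\]
\end{proof}

\end{document}
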